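# Parity Forwarding for Gaussian Networks with Known Gains: A Finite-Field Characterization of the Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that decode-and-forward (DF) relaying loses no degrees of freedom in a Gaussian network, provided that the relays may decode linear parities of the transmitted symbols. The topology and the traffic pattern are arbitrary. The channel gains are known at all nodes, and the link strengths grow as positive rational powers of the signal-to-noise ratio. For every fixed choice of real or complex gains, the generalized degrees-of-freedom region exists as a limit. It equals the limiting normalized capacity region of a noiseless linear network over large finite fields whose gains obey, in the limit, exactly the same polynomial relations. The converse covers all codes. The region therefore depends on the gains only through these relations. In particular, almost all constant gains give one and the same region, which is also the region under any i.i.d. fading law with a density and a finite logarithmic moment.

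## I. Introduction

A Gaussian network has finitely many full-duplex nodes, each with finitely many transmit and receive antennas. A set $\mathcal E$ of $E\ge1$ links joins transmit antennas $k$ to receive antennas $j$ of other nodes. Cycles are allowed. In slot $t$, antenna $j$ receives

$$Y_j(t)=\sum_{k:(j,k)\in\mathcal E}B^{\alpha_{jk}}H_{jk}(t)X_k(t)+Z_j(t).\tag{1}$$

Signals lie in $\mathbb K=\mathbb R$ or $\mathbb C$, and $\kappa\in\{1,2\}$ is the real dimension of $\mathbb K$. All real noise coordinates are independent standard Gaussians. Each transmit antenna has expected average power at most one. The strengths $\alpha_{jk}$ are integers in $\{1,\dots,L\}$, and $B$ tends to infinity. Any positive rational exponents can be brought to this form by clearing denominators.

The gain vectors $H(t)$ are i.i.d. copies of a vector $H$, independent of the messages and the noise. Constant gains are a special case. Every node knows all present and past gains.

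The network carries finitely many independent uniform messages. Each is given to some nodes and wanted by a nonempty set of other nodes. A node's inputs depend on its messages, the gains, and its past observations. The capacity region under vanishing average error probability is denoted by $\mathcal C(H,B)$. Logarithms are natural. The limit of $\mathcal C(H,B)/(\kappa\log B)$ is the generalized degrees-of-freedom (DoF) region, which is the ordinary DoF region when $L=1$.

DF relaying goes back to Cover and El Gamal [1], and Xie and Kumar [2] extended it to many relays. Razaghi and Yu [3] showed that the rate improves when a relay may decode just a parity sent by another relay, and they noted the likeness to network coding. Their work raises the question of how much is lost by insisting that relays decode at all, once they are free to choose what to decode.

For a single message, the cut-set bound is within a gain-independent gap of capacity [4], and distributed DF attains such a gap [5]. For several interfering flows there is no comparable benchmark. Exact capacities of Gaussian networks can even be noncomputable [6].

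Two analogies have guided the study of such networks, and both have been verified one network at a time. The first is with noiseless networks. The linear deterministic model of [4] approximates the two-user interference channel [7], although its binary form can be far off for other networks [4], [8]. Anand and Kumar [8] gave a nonlinear deterministic model that is accurate for single-source relay networks and single-hop interference networks. Particular DoF results were carried over to finite fields in [9].

The second analogy is between constant and time-varying gains. The $K$-user interference channel has $K/2$ DoF under continuous fading [10] and for almost all constant gains [11], but fewer for nonzero rational gains when $K\ge3$ [12]. The two-hop network was treated in both settings in [13]. Formulas for the DoF of single-hop interference channels appear in [14], [15]. To our knowledge, no theorem has connected these models for general networks.

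This paper proves that both analogies are exact at the level of DoF. Let the gains be constant, or more generally admissible in the sense of Definition 1. Theorem 3 gives

$$\lim_{B\to\infty}\frac{\mathcal C(H,B)}{\kappa\log B}
=\lim_{B\to\infty}\frac{\mathcal C_{\rm DF}(H,B)}{\kappa\log B}
=\lim_{i\to\infty}\frac{\mathcal C(\mathbb F_i,g_i)}{\log|\mathbb F_i|}.\tag{2}$$

Here $\mathcal C(\mathbb F_i,g_i)$ is the capacity region of the linear deterministic network with gains $g_i$ in a finite field $\mathbb F_i$. The $g_i$ satisfy the integer polynomial relations of $H$, and each other relation fails for large $i$.

The region $\mathcal C_{\rm DF}$ is the closure of the rates achieved by codes that forward no noise. This means that, with probability tending to one, all channel inputs in the block equal fixed functions of the messages and the gains. The class is wider than the message-tree protocols of [3], and the relays below decode linear combinations of their neighbors' symbols. Equation (2) is an equivalence between models. It does not give a closed form for the region, and the finite-field codes in it need not be linear.

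Several ingredients come from earlier work. Polynomial alphabets originate in interference alignment [10], [11]. Relays decode linear functions in compute-and-forward [16], which was combined with alignment in [17]. Stotz and Bölcskei [15] used a freely chosen parameter to replace Diophantine conditions on the gains by algebraic ones. We also use the syndromes of Körner and Marton [18], parallel copies of a code as in [19], [20], and dithered quantization with a random step [21], [22]. Related transfers to finite fields occur in additive combinatorics [23], [24].

The main new step is the converse. An aligned constellation can be made to nearly fill the signal space, so that *every* signal is an aligned signal plus a correction with a short description. An arbitrary Gaussian code can thus be run on a noiseless linear network.

Section II constructs parities that commute with the channel. Section III applies them to finite-field networks, and Section IV to Gaussian networks. Section V gives consequences and examples, and Section VI closes with the limitations of the results.

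## II. Parities That Commute with the Channel

### A. Relations Among the Gains

**Definition 1 (Admissible Gains).** The vector $H=(H_e)_{e\in\mathcal E}$ is *admissible* if

1. $\Pr(f(H)=0)\in\{0,1\}$ for every polynomial $f\in\mathbb Z[z_e:e\in\mathcal E]$, and
2. $H_e\ne0$ almost surely and $\mathbb E\log(1+|H_e|)<\infty$ for every link $e$.

Its *relation ideal* $\mathfrak p(H)$ is the set of $f$ with $f(H)=0$ almost surely.

Every constant vector with nonzero entries is admissible. So is every vector with a joint density and finite logarithmic moments.

Fix the relation ideal $\mathfrak p$ of an admissible vector. If a product vanishes almost surely, one factor vanishes with positive probability, and hence almost surely. Thus $\mathfrak p$ is prime, and

$$R=\mathbb Z[z_e:e\in\mathcal E]/\mathfrak p$$

is an integral domain of characteristic zero. Let $h_e\ne0$ be the class of $z_e$ in $R$.

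**Definition 2 (Faithful Gains).** Let $V\subset R$ be finite. A gain vector $g$ over a field is *$V$-faithful* if all polynomials in $\mathfrak p$ vanish at $g$, so that $v(g)$ is defined for $v\in R$, and $v(g)\ne0$ for every nonzero $v\in V$. A sequence of gain vectors $g_i$ over finite fields $\mathbb F_i$ is *faithful* if, for every finite $V$, the vector $g_i$ is $V$-faithful for all large $i$.

Faithful sequences exist. Let $u$ be the product of the nonzero elements of $V$, and divide the nonzero ring $R[1/u]$ by a maximal ideal. A field that is finitely generated as a ring is finite, so the images of the $h_e$ are $V$-faithful gains in a finite field. Now let $V$ exhaust the countable ring $R$. Since $R$ contains $\mathbb Z$, the characteristic tends to infinity along any faithful sequence.

### B. The Symbol Alphabet

The first step is to find an alphabet that the channel barely enlarges.

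**Lemma 1.** For every $\varepsilon>0$ there are finite sets $A\subset V\subset R$ with $0,1\in A$ and $|V|\ge9$ such that

$$A-A\subset V,\qquad \sum_{e\in\mathcal E}h_e(A-A)\subset V,\qquad \log|V|\le(1+\varepsilon)\log|A|.\tag{3}$$

*Proof:* For $\nu\ge1$, let $A_\nu$ be the image in $R$ of the polynomials with degree less than $\nu$ in each variable and coefficients of magnitude at most $(2E)^\nu$. The pair $A=A_\nu$, $V=A_{\nu+1}$ has every required property except possibly the last. Moreover,

$$\log2\le\log|A_\nu|\le\nu^E\log\big(2(2E)^\nu+1\big).$$

The right side is bounded by a polynomial in $\nu$. Hence $\log|A_\nu|$ cannot grow by a factor greater than $1+\varepsilon$ at every step. ∎

Fix $0<\varepsilon\le1/2$ and such a pair $A,V$. Note that $h_e\in V$ for every link.

### C. Parity Functions

**Definition 3 (Parity Function).** For $V$-faithful gains $g$ and a vector $\theta=(\theta_1,\dots,\theta_m)$ over the same field, the *parity* of $v\in R^m$ is

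$$\varphi(v)=\sum_{i=1}^m\theta_i\,v_i(g).$$

The parity commutes with the channel:

$$\sum_k g_{jk}\,\varphi(w_k)=\varphi\Big(\sum_k h_{jk}w_k\Big),\qquad w_k\in R^m.\tag{4}$$

If all transmitters use the same parity function, a receiver therefore observes the parity of a linear combination of their words. The next lemma makes this combination decodable.

**Lemma 2.** Let $g$ be $V$-faithful.

(a) Over a field with $q\ge|V|^m$ elements, there is a $\theta$ such that $\varphi(v)\ne0$ for all nonzero $v\in V^m$.

(b) Over $\mathbb K$, suppose that $|v(g)|\ge1/\beta$ for all nonzero $v\in V$. Then there is a $\theta$ with rational real coordinates and $|\theta_i|\le1$ such that $|\varphi(v)|>\beta^{-1}|V|^{-m/\kappa}$ for all nonzero $v\in V^m$.

*Proof:* Draw the $\theta_i$ independently and uniformly, from the field in (a) and from the open unit ball of $\mathbb K$ in (b). Fix $v$ with $v_i\ne0$, and condition on all coefficients except $\theta_i$. The required property fails with probability $1/q$ in (a), and with probability at most $|V|^{-m}$ in (b). There are $|V|^m-1$ nonzero words, so some $\theta$ works for all of them. In (b) the suitable vectors form an open set, which contains a rational point. ∎

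For the converses, the parities must also cover the signal space after a few translations. We use a standard random covering bound.

**Lemma 3.** Let $\mathcal X,\mathcal P,\mathcal G$ be nonempty finite subsets of an abelian group, with $\mathcal X-\mathcal P\subset\mathcal G$ and $|\mathcal G|\ge2$. Then $\mathcal X\subset\mathcal P+\mathcal T$ for some $\mathcal T\subset\mathcal G$ with

$$|\mathcal T|\le\left\lceil\frac{|\mathcal G|}{|\mathcal P|}\log|\mathcal G|\right\rceil .$$

*Proof:* Draw that many offsets independently and uniformly from $\mathcal G$. Each covers a given $x\in\mathcal X$ with probability $|\mathcal P|/|\mathcal G|$. Hence $x$ remains uncovered with probability less than $1/|\mathcal G|\le1/|\mathcal X|$, and a union bound finishes the proof. ∎

## III. Parity Forwarding in a Finite-Field Network

The finite-field case shows the whole mechanism without noise or rounding.

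### A. Linear Networks

The linear deterministic network with gains $g$ has the same nodes, links, strengths and messages as (1). Antenna $k$ sends $L$ symbols $x_{k,1},\dots,x_{k,L}$, the first being the most significant. Antenna $j$ receives

$$y_{j,r}=\sum_{k:(j,k)\in\mathcal E}g_{jk}\,x_{k,\alpha_{jk}+1-r},\qquad r=1,\dots,L,\tag{5}$$

where $x_{k,\ell}=0$ for $\ell\notin\{1,\dots,L\}$. This is the shift model of [4] with a coefficient on each link. Its capacity region over a finite field $\mathbb F$ is $\mathcal C(\mathbb F,g)$.

**Definition 4 (Exact Network).** The *exact network* is (5) over the ring $R$, with gains $h_{jk}$ and with all input symbols restricted to $A$. Its capacity region divided by $\log|A|$ is denoted by $\mathcal D_A$.

All other networks will be compared with this one. By (3), its output symbols lie in $V$, and so does the difference of any two possible values of $y_{j,r}$. No node receives more than $EL\log|V|$ nats per use, so every coordinate of $\mathcal D_A$ is at most $2EL$. When all other antennas send zero, a link carries $\log|A|$ nats per use without error, because multiplication by $h_{jk}$ is injective.

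Since the network may have cycles, consecutive uses of a code cannot simply be grouped together. The following form of the stacking argument [19] resolves this.

**Lemma 4.** In each network considered here, every point of the capacity region is a limit of rate tuples achieved in the following way. One code of fixed length $n$ is run in $S\to\infty$ parallel copies under randomly drawn outer codes. Averaged over the outer codes, the copies are i.i.d. runs of the fixed code with independent uniform messages.

*Proof:* Take a code with message sets $\mathcal M_i$ and error probability $\lambda$. For each $i$, independently draw an outer codebook of i.i.d. uniform words in $\mathcal M_i^S$. The copies then have the stated law.

At a node that wants message $i$, the pairs $(M_i,\hat M_i)$ of inner message and estimate are i.i.d. across copies. The unsent outer codewords are independent of the estimates. Typicality decoding therefore succeeds at any rate below $I(M_i;\hat M_i)/n$. By Fano's inequality, this is at least $((1-\lambda)\log|\mathcal M_i|-\log2)/n$. Take $n$ large and $\lambda$ small, using rate zero whenever this bound is not positive. ∎

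We call the $t$th use of all $S$ copies *round* $t$. The inputs of a round depend on channel outputs only through earlier rounds.

### B. Encoding and Decoding

Let $g$ be $V$-faithful over a field $\mathbb F$ with $q$ elements. Set $m=\lfloor\log q/\log|V|\rfloor$, and take $\varphi$ from Lemma 2(a). By (3), as $q\to\infty$,

$$(1-\varepsilon-o(1))\log q\le m\log|A|\le\log q.\tag{6}$$

Consider a code for the exact network in the form of Lemma 4, and split each round into groups of $m$ uses. In one group, antenna $k$ has words $w_{k,1},\dots,w_{k,L}\in A^m$ to send, and antenna $j$ should receive

$$v_{j,r}=\sum_k h_{jk}\,w_{k,\alpha_{jk}+1-r}.\tag{7}$$

Antenna $k$ forwards the parities $x_{k,\ell}=\varphi(w_{k,\ell})$. By (4), antenna $j$ observes $\varphi(v_{j,r})$. Two candidates for $v_{j,r}$ differ by an element of $V^m$, so the parity identifies $v_{j,r}$. One use of the finite-field network thus reproduces $m$ uses of the exact network.

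### C. Converse

The set $\mathcal P=\varphi(A^m)$ has $|A|^m$ elements. Lemma 3 with $\mathcal X=\mathcal G=\mathbb F$, together with (6), gives a set of offsets $\mathcal T$ such that

$$\mathbb F=\mathcal P+\mathcal T,\qquad\log|\mathcal T|\le(\varepsilon+o(1))\log q.$$

Take any code for the finite-field network. In each use, antenna $k$ writes its inputs as $x_{k,\ell}=\varphi(w_{k,\ell})+\tau_{k,\ell}$, with $w_{k,\ell}\in A^m$ and $\tau_{k,\ell}\in\mathcal T$. All antennas send their words in $m$ uses of the exact network. The links then take turns, each delivering the $L$ offsets of its transmitter. Antenna $j$ computes

$$\varphi(v_{j,r})+\sum_k g_{jk}\,\tau_{k,\alpha_{jk}+1-r},$$

which equals its output in (5). The number of uses spent is

$$m+E\left\lceil\frac{L\log|\mathcal T|}{\log|A|}\right\rceil\le(1+EL\varepsilon+o(1))\frac{\log q}{\log|A|}.\tag{8}$$

**Theorem 1 (Finite-Field Networks).** As $q=|\mathbb F|\to\infty$, uniformly over $V$-faithful gains $g$,

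$$(1-\varepsilon-o(1))\,\mathcal D_A\subset\frac{\mathcal C(\mathbb F,g)}{\log q}\subset(1+EL\varepsilon+o(1))\,\mathcal D_A.$$

*Proof:* The first inclusion follows from Section III-B and (6). The second follows from (8). ∎

## IV. Parity Forwarding in a Gaussian Network

Assume that $H$ is almost surely $V$-faithful and that $\mathbb E\log(1+|H_e|)<\infty$ for all $e$. In this section, $o(\cdot)$ refers to $B\to\infty$ with the network, $A$, $V$ and the law of $H$ fixed. These terms never depend on the code being reproduced. Set

$$\beta=\log B,\qquad m=\left\lfloor\frac{\kappa\log(B/\beta^5)}{\log|V|}\right\rfloor ,$$

and take $B$ large enough that $\beta>8$ and $m\ge1$. Since $\log|V|>2$, we have $m\le\beta$. By (3),

$$(1-\varepsilon-o(1))\,\kappa\log B\le m\log|A|\le\kappa\log B.\tag{9}$$

Call a slot *good* if $1/\beta\le|v(H(t))|\le\beta$ for all nonzero $v\in V$. Since $V$ is finite, the probability $\delta$ that a slot is not good tends to zero. In a good slot, all nodes take the first $\theta$ that satisfies Lemma 2(b) in a fixed enumeration of the rational vectors. The resulting parity function obeys

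$$\beta^4/B<|\varphi(v)|\le\beta^2\qquad\text{for all nonzero }v\in V^m.\tag{10}$$

### A. Encoding

Take a code for the exact network in the form of Lemma 4, with $S=Nm$, and fix good outer codebooks. Each round is sent in $N$ good slots, and nodes are silent in the other slots. We allot $\lceil(1+1/\beta)N/(1-\delta)\rceil$ slots, which contain $N$ good ones with probability tending to one as $N\to\infty$.

In a good slot, antenna $k$ encodes $w_{k,1},\dots,w_{k,L}\in A^m$ by superposing their parities:

$$X_k=\frac1{2\beta^2}\sum_{\ell=1}^LB^{1-\ell}\varphi(w_{k,\ell}).$$

By (10), $|X_k|\le1$. By (4),

$$2\beta^2Y_j=\sum_{r\le L}B^r\varphi(v_{j,r})+2\beta^2Z_j,\tag{11}$$

where (7) defines $v_{j,r}\in V^m$ also for $r\le0$.

### B. Decoding

*1) Tentative decisions:* The receiver decodes $v_{j,L},\dots,v_{j,1}$ in turn. At each level it subtracts the levels already decoded and picks the nearest candidate.

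Suppose that $|Z_j|\le\beta$. At level $r\ge1$, the lower levels and the noise in (11) have total magnitude at most

$$2\beta^2B^{r-1}+2\beta^3\le4\beta^3B^{r-1}.$$

By (10), distinct candidates are more than $\beta^4B^{r-1}$ apart. Since $\beta>8$, all $L$ decisions are correct.

*2) Removing the remaining errors:* We have $\Pr(|Z_j|>\beta)\le2/\beta^2<1/\beta$. With probability tending to one, at most $N/\beta$ of the $N$ slots therefore contain an error. The difference between the true and the tentative sequence then lies in the set $\mathcal U\subset(V^{mL})^N$ of sequences with at most $N/\beta$ nonzero slots. This set satisfies

$$\log|\mathcal U|\le N\log2+\frac N\beta\,mL\log|V|\le3LN.$$

The additive group $\Gamma$ generated by $V$ is free of finite rank, because $R$ is torsion-free. Fix a basis of $\Gamma$, and choose a prime $p$ between $e^{6LN}$ and $3e^{6LN}$. For large $N$, distinct elements of $\mathcal U$ remain distinct when their coordinates are reduced modulo $p$. A random linear functional modulo $p$ merges a given pair with probability $1/p$, and there are fewer than $p$ pairs. Hence some additive map $\psi:\Gamma^{mLN}\to\mathbb Z/p\mathbb Z$ is injective on $\mathcal U$.

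Each antenna $k$ knows its own contribution to the sequence (7) wanted at antenna $j$. It forwards the value of $\psi$ on this contribution to $j$. The receiver adds these values and subtracts $\psi$ of its tentative sequence. The result identifies the error pattern in $\mathcal U$.

These values are sent on one link at a time, using point-to-point codes with vanishing maximal error probability and codeword power at most one. Each link has capacity at least

$$(1-\delta)\,\frac\kappa2\log\Big(1+\frac{B^2}{\kappa\beta^2}\Big),$$

which tends to infinity with $B$. Each link needs to carry only $6LN+\log3$ nats.

Thus $(1+o(1))N$ slots reproduce one round of $Nm$ uses. For fixed $B$, the failure probability tends to zero as $N\to\infty$, uniformly over the inputs of the round. A union bound covers the $n$ rounds. When no failure occurs, every transmitted signal is a fixed function of the messages and the gains. By (9),

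$$(1-\varepsilon-o(1))\,\mathcal D_A\subset\frac{\mathcal C_{\rm DF}(H,B)}{\kappa\log B}.\tag{12}$$

### C. Converse

We now run an arbitrary Gaussian code, in the form of Lemma 4, on the exact network. For the moment the nodes share unlimited common randomness, independent of the messages. It supplies the outer codebooks, the gains of every simulated slot, and the dithers introduced below.

*1) Covering the signal space:* Consider a good slot. Round the points of $\varphi(A^m)$ to the grid $B^{-1}\mathbb Z^\kappa$. Rounding moves a point by at most $1/B$, so (10) shows that the rounded points form a set $\mathcal P$ of size $|A|^m$.

Let $\mathcal X$ be the set of grid points of magnitude at most $\beta+1$. Let $\mathcal G$ be the set of grid points with all real coordinates in $[-2\beta^2,2\beta^2]$. Then $\mathcal X-\mathcal P\subset\mathcal G$ and $|\mathcal G|\le(5\beta^2B)^\kappa$. Take a set $\mathcal T$ from Lemma 3 by a fixed rule, and adjoin $0$ to it. By (9), uniformly over good slots,

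$$\log|\mathcal T|\le(\varepsilon+o(1))\,\kappa\log B.\tag{13}$$

Every $\xi\in\mathbb K$ with $|\xi|\le\beta$ is within $2/B$ of $\varphi(w)+\tau$ for some $w\in A^m$ and $\tau\in\mathcal T$.

*2) Rewriting the inputs:* Call the input $X_k$ *regular* if the slot is good and $|X_k|\le\beta$. For a regular input, set $\xi_1=X_k$. Successively choose $w_{k,\ell}\in A^m$ and $\tau_{k,\ell}\in\mathcal T$, for $\ell=1,\dots,L$, so that

$$\xi_{\ell+1}=B\big(\xi_\ell-\varphi(w_{k,\ell})-\tau_{k,\ell}\big)$$

has magnitude at most $2$. For any other input, set all its words and offsets to zero. In a slot that is not good, also put $\varphi=0$.

Define the remainder $\rho_{jk}$ on each link by

$$B^{\alpha_{jk}}H_{jk}X_k=H_{jk}\sum_{\ell=1}^{\alpha_{jk}}B^{\alpha_{jk}+1-\ell}\big(\varphi(w_{k,\ell})+\tau_{k,\ell}\big)+\rho_{jk}.\tag{14}$$

For a regular input, $\rho_{jk}=H_{jk}\,\xi_{\alpha_{jk}+1}$, so $|\rho_{jk}|\le2\beta$. Otherwise $\rho_{jk}$ is the whole left side. In both cases the transmitter knows it.

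The words are sent in $m$ uses of the exact network, and the offsets are sent on one link at a time. By (4), antenna $j$ can then compute the sum of (14) over $k$, except for the term $\sum_k\rho_{jk}$.

*3) Reproducing the noise exactly:* The remainders cannot be ignored, since a small change in the channel law may ruin a long code. We send them through a quantizer whose error is exactly Gaussian [21], [22].

Let $d_j$ be the number of links into $j$. For each real coordinate $\rho$ of $\rho_{jk}$, draw a fresh dither $U$, uniform on $(-\frac12,\frac12)$. Independently draw a step $\Delta=2\|G\|/\sqrt{d_j}$, where $G$ is a standard Gaussian vector in $\mathbb R^3$. The transmitter sends the integer $I$ nearest to $\rho/\Delta+U$, and the receiver forms

$$\Delta(I-U)=\rho+\Delta U'.$$

For every value of $(\rho,\Delta)$, the variable $U'$ is uniform on $(-\frac12,\frac12)$. A coordinate of a uniform point on the unit sphere in $\mathbb R^3$ is uniform on $[-1,1]$. Hence $\Delta U'$ has the law of $G_1/\sqrt{d_j}$, which is $\mathcal N(0,1/d_j)$.

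Given the messages, the gains and the past, these errors are independent across links, coordinates and copies. Adding the quantized remainders therefore produces the outputs (1) with exactly the correct conditional law. An antenna without incoming links draws its noise from the common randomness. The simulated code sees these outputs but not the dithers or steps. By induction on the rounds, it has the same law as on the Gaussian network.

*4) Cost of the remainders:* There is a prefix code for the integers with length at most $2\log(1+|I|)+O(1)$ nats. Also,

$$1+|I|\le(1+|\rho_{jk}|)(2+1/\Delta),$$

and $\mathbb E\log(2+1/\Delta)$ is a finite constant. From the two forms of the remainder,

$$\log(1+|\rho_{jk}|)\le\log(1+2\beta)+\log(1+|H_{jk}|)+\log(1+|X_k|)+\mathbf 1\{X_k\text{ not regular}\}\,L\log B.$$

Average over the $n$ uses of the fixed code. By the power constraint, the average of $\mathbb E\log(1+|X_k|)$ is at most one, and the average probability that $X_k$ is not regular is at most $\delta+\beta^{-2}$. The expected description length per link and simulated slot is therefore $o(\log B)$ on average, uniformly over codes.

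In each round, reserve on each link $S$ times the expected description length for that round, plus $S$ nats. This schedule is fixed in advance. Without the length limit, the $S$ copies are i.i.d. By the law of large numbers, the probability of an overflow in any of the $n$ rounds tends to zero as $S\to\infty$.

By (9) and (13), the average number of uses of the exact network per simulated slot is at most

$$m+E\,\frac{(L\varepsilon+o(1))\,\kappa\log B}{\log|A|}\le(1+EL\varepsilon+o(1))\frac{\kappa\log B}{\log|A|}.\tag{15}$$

Finally, fix a value of the common randomness whose error probability is no larger than the average. The exact network has no cost constraint, so this gives a valid deterministic code.

**Theorem 2 (Gaussian Networks).** If $H$ is almost surely $V$-faithful and has finite logarithmic moments, then as $B\to\infty$,

$$(1-\varepsilon-o(1))\,\mathcal D_A\subset\frac{\mathcal C_{\rm DF}(H,B)}{\kappa\log B}\subset\frac{\mathcal C(H,B)}{\kappa\log B}\subset(1+EL\varepsilon+o(1))\,\mathcal D_A.$$

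*Proof:* The first inclusion is (12), the second holds by definition, and the third follows from (15). ∎

The converse also holds when the nodes know all future gains, since the simulation draws them in advance.

### D. The Degrees-of-Freedom Region

Theorems 1 and 2 compare different networks with the same region $\mathcal D_A$, which gives the main result. Distances between regions are Hausdorff distances in the maximum norm.

**Theorem 3 (Equivalence of Gaussian and Finite-Field Networks).** Fix the topology, the positive integer strengths and the message demands. Let $H$ be any admissible real or complex gain vector, known at all nodes, and let $\mathfrak p=\mathfrak p(H)$. Let $(\mathbb F_i,g_i)$ be any faithful sequence for $\mathfrak p$. Then the three limits in (2) exist and are equal. Their value $\mathcal D(\mathfrak p)$ depends on $H$ and $\mathbb K$ only through $\mathfrak p$.

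*Proof:* Choose $A$ and $V$ from Lemma 1. They depend only on $\mathfrak p$ and $\varepsilon$. By Definition 1, $H$ is almost surely $V$-faithful, and $g_i$ is $V$-faithful for large $i$. The coordinates of $\mathcal D_A$ are at most $2EL$. By Theorems 1 and 2, each normalized region in (2) is therefore within distance

$$2(EL)^2\varepsilon+o(1)\tag{16}$$

of $\mathcal D_A$. Since $\varepsilon$ is arbitrary, each family is Cauchy, and all have the same limit. The same sets $\mathcal D_A$ serve for every admissible vector with relation ideal $\mathfrak p$. ∎

## V. Consequences and Examples

Throughout this section the assumptions of Theorem 3 are in force.

### A. Constant Gains versus Fading

Write $\mathcal D_{\rm gen}$ for the region of the zero ideal. It depends only on the topology, the strengths and the demands.

**Theorem 4 (The Generic Region).**

(a) The DoF region is $\mathcal D_{\rm gen}$ for all algebraically independent constant gains, and hence for almost all real and almost all complex constant gains.

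(b) The DoF region is $\mathcal D_{\rm gen}$ for every i.i.d. fading law with a joint density and finite logarithmic moments.

(c) For every $\eta>0$ there is a nonzero integer polynomial $f$ such that every constant gain vector with $f(H)\ne0$ has a DoF region within $\eta$ of $\mathcal D_{\rm gen}$. In particular, the DoF region is continuous at every algebraically independent gain vector.

(d) If constant gains $g$ are drawn independently and uniformly from the prime field $\mathbb F_p$, then $\mathcal C(\mathbb F_p,g)/\log p$ converges in probability to $\mathcal D_{\rm gen}$ as $p\to\infty$.

*Proof:* A nonzero polynomial vanishes on a null set, and there are countably many integer polynomials. Hence (a) and (b) follow from Theorem 3.

For (c), apply Lemma 1 with $\mathfrak p=0$, and let $f$ be the product of the nonzero elements of $V$. Any $H$ with $f(H)\ne0$ has nonzero entries and is $V$-faithful. Its DoF region exists by Theorem 3. By Theorem 2, both this region and $\mathcal D_{\rm gen}$ lie within $2(EL)^2\varepsilon$ of $\mathcal D_A$, as in (16). Choose $\varepsilon$ small.

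For (d), the same $f$ is nonzero modulo all large $p$. By the Schwartz–Zippel bound, it vanishes at $g$ with probability at most $(\deg f)/p$. Otherwise $g$ is $V$-faithful, and Theorem 1 applies. ∎

Consequently, any DoF achievability result or converse for all codes that is proved in one of these settings holds in the others.

### B. Special Gains

Theorem 3 also covers the exceptional gains, for which the region can differ from $\mathcal D_{\rm gen}$ [12].

*Example:* Let one gain be $\sqrt2$, and let the others be nonzero integers. Replacing $\sqrt2$ by $-\sqrt2$ does not change the region. The region is also the limit over primes $p\equiv\pm1\pmod 8$ of the finite-field regions in which this gain is a square root of $2$ modulo $p$. That sequence is faithful, because $a+b\sqrt2$ can map to zero only if $p$ divides $a^2-2b^2$.

*Example:* Let all gains but one be nonzero rationals. The region is the same whether the remaining gain is $\pi$, a Liouville number, or a Rayleigh fading coefficient. Thus the quality of rational approximations to a transcendental gain has no effect on the DoF.

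### C. Networks with Several Hops

Suppose that the links are partitioned into *hops*, so that no antenna lies on links of two different hops. A relay may have a receive antenna in one hop and a transmit antenna in another. Tuning one hop to another then brings no DoF advantage, as long as the relations within each hop are unchanged.

**Theorem 5 (Hop-by-Hop Invariance).** If the admissible vectors $H$ and $H'$ have the same relation ideal on each hop separately, they have the same DoF region.

*Proof:* By Theorem 3 we may regard both vectors as complex. For each hop $c$, choose $A_c$ and $V_c$ by Lemma 1 from the ideal of that hop, and define $m_c$ as in Section IV. Let $\mathcal N$ be the noiseless network in which one use consists of $m_c$ simultaneous uses of the exact network of hop $c$, for every $c$. It depends on $B$, but it is the same for $H$ and $H'$.

Call a slot good if it is good for every hop. The constructions of Section IV treat each antenna using only the gains of its own hop, so they can run on all hops at once. Sections IV-A and IV-B reproduce $N$ uses of $\mathcal N$ in $(1+o(1))N$ slots. Section IV-C reproduces a slot with one use of $\mathcal N$ and, on average, at most $(L\varepsilon+o(1))\kappa\log B$ further nats per link. By (9), a link of $\mathcal N$ carries at least $(1-\varepsilon-o(1))\kappa\log B$ nats per use. Since $\varepsilon\le1/2$,

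$$(1-o(1))\,\mathcal C(\mathcal N)\subset\mathcal C(H,B)\subset(1+2EL\varepsilon+o(1))\,\mathcal C(\mathcal N).$$

The same holds for $H'$. Normalize, let $B\to\infty$, and then let $\varepsilon\to0$. ∎

*Example:* Consider $K$ single-antenna source–destination pairs connected through one layer of $K$ single-antenna relays, with unit strengths and constant hop matrices $H_1,H_2$. Suppose that each matrix separately has algebraically independent entries. The entries of $H_1^{-1}$ generate the same field as those of $H_1$, so they are algebraically independent too. Theorem 5 lets us replace $H_2$ by $H_1^{-1}$.

In the modified network, each relay scales its observation by $1/(cB)$, for a constant $c$ that meets the power constraint. Each destination then receives its own signal with gain $B/c$, free of interference and in noise of bounded variance. All $K$ pairs therefore have one DoF simultaneously in the original network.

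This gives the result of [13] under an explicit condition, which also allows $H_1=H_2$. The argument applies whenever $H_1$ is invertible and $H_2$ satisfies exactly the same relations as $H_1^{-1}$. One instance is a pair of lower triangular hops, each with algebraically independent entries on and below the diagonal.

### D. Role of the Assumptions

Faithfulness cannot be dropped. A two-antenna link with matrix $\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ has two DoF, but the matrix has rank one over every field of characteristic two.

The zero–one condition in Definition 1 cannot be dropped either. A single link whose gain is continuous and a $2\times2$ matrix whose entries are continuous both have the zero ideal. If the matrix instead equals the all-ones matrix with probability $1/2$ and has a density otherwise, still no nonzero polynomial vanishes almost surely. Yet the two-antenna link then has $3/2$ DoF in place of $2$.

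## VI. Conclusions

This paper compares Gaussian networks and linear finite-field networks by reducing both to one noiseless network over the ring generated by the gains. A common parity function carries codes from that network to the other two. Since its values nearly fill the signal space, it also carries arbitrary codes back. For any topology and traffic pattern, decoding and forwarding linear parities therefore attains the whole generalized DoF region, and this region is determined by the polynomial relations among the gains.

The results require admissible gains that are known at all nodes, and positive rational strength exponents. They do not cover links whose signal-to-noise ratio stays bounded, or nodes with partial channel knowledge. The approximation error is $o(\log B)$ and is not claimed to be uniform in the gains. Whether DF comes within a bounded number of bits of capacity for arbitrary demands is not settled here.

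## References

[1] T. M. Cover and A. El Gamal, "Capacity theorems for the relay channel," *IEEE Trans. Inf. Theory*, 1979.

[2] L.-L. Xie and P. R. Kumar, "An achievable rate for the multiple-level relay channel," *IEEE Trans. Inf. Theory*, 2005.

[3] P. Razaghi and W. Yu, "Parity forwarding for multiple-relay networks," *IEEE Trans. Inf. Theory*, 2009; arXiv:0711.2712.

[4] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, 2011; arXiv:0906.5394.

[5] S. H. Lim, K. T. Kim, and Y.-H. Kim, "Distributed decode–forward for relay networks," *IEEE Trans. Inf. Theory*, 2017; arXiv:1510.00832.

[6] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[7] G. Bresler and D. Tse, "The two-user Gaussian interference channel: A deterministic view," *Eur. Trans. Telecommun.*, 2008.

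[8] M. Anand and P. R. Kumar, "A digital interface for Gaussian relay and interference networks: Lifting codes from the discrete superposition model," *IEEE Trans. Inf. Theory*, 2011.

[9] S. R. Krishnamurthy and S. A. Jafar, "On the capacity of the finite field counterparts of wireless interference networks," *IEEE Trans. Inf. Theory*, 2014.

[10] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the K-user interference channel," *IEEE Trans. Inf. Theory*, 2008.

[11] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, 2014.

[12] R. H. Etkin and E. Ordentlich, "The degrees-of-freedom of the K-user Gaussian interference channel is discontinuous at rational channel coefficients," *IEEE Trans. Inf. Theory*, 2009.

[13] I. Shomorony and A. S. Avestimehr, "Degrees of freedom of two-hop wireless networks: Everyone gets the entire cake," *IEEE Trans. Inf. Theory*, 2014.

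[14] Y. Wu, S. Shamai, and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inf. Theory*, 2015.

[15] D. Stotz and H. Bölcskei, "Characterizing degrees of freedom through additive combinatorics," *IEEE Trans. Inf. Theory*, 2016.

[16] B. Nazer and M. Gastpar, "Compute-and-forward: Harnessing interference through structured codes," *IEEE Trans. Inf. Theory*, 2011.

[17] U. Niesen and P. Whiting, "The degrees of freedom of compute-and-forward," *IEEE Trans. Inf. Theory*, 2012.

[18] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, 1979.

[19] R. Koetter, M. Effros, and M. Médard, "A theory of network equivalence, Part I: Point-to-point channels," *IEEE Trans. Inf. Theory*, 2011.

[20] I. Shomorony and A. S. Avestimehr, "Worst-case additive noise in wireless networks," *IEEE Trans. Inf. Theory*, 2013.

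[21] E. Agustsson and L. Theis, "Universally quantized neural compression," in *Proc. NeurIPS*, 2020.

[22] M. Hegazy and C. T. Li, "Randomized quantization with exact error distribution," in *Proc. IEEE Inf. Theory Workshop*, 2022.

[23] V. H. Vu, M. M. Wood, and P. M. Wood, "Mapping incidences," *J. London Math. Soc.*, 2011.

[24] B. Green and I. Z. Ruzsa, "On the arithmetic Kakeya conjecture of Katz and Tao," *Period. Math. Hungar.*, 2019.
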